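# THE LIMITING SPECTRUM OF INEXACT CONSTRAINT PRECONDITIONING FOR SADDLE POINT MATRICES IN GENERIC POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric saddle point matrices with positive definite (1,1) block $A$ and zero (2,2) block, under a constraint preconditioner whose Schur complement is approximated. The approximation error need not be small. We assume that the eigenvectors of $A$ are Haar distributed, and that the eigenvalues of $A$ and of the preconditioned Schur complement stay in a compact subset of $(0,\infty)$ and have limit distributions. We prove that the eigenvalue distribution of the nonnormal preconditioned matrix converges to a deterministic law. If the two input distributions satisfy a mild regularity condition and there are no outliers, we determine this law and its support from finitely many scalar equations. We then show that the whole spectrum converges to this support, and that the support determines the exact asymptotic convergence factor of GMRES, in a natural norm, for worst-case and for random initial residuals.

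**Key words.** saddle point matrices, constraint preconditioning, eigenvalue distribution, Brown measure, GMRES.

**AMS subject classifications.** 65F10, 65F08, 60B20, 46L54

**1. Introduction.** We consider the saddle point matrix and the inexact constraint preconditioner

$$
\mathcal A=\begin{bmatrix}A&B^\top\\B&0\end{bmatrix},\qquad
\mathcal P_{\rm inex}=\begin{bmatrix}I&0\\B&I\end{bmatrix}
\begin{bmatrix}I&0\\0&-H_{\rm inex}\end{bmatrix}
\begin{bmatrix}I&B^\top\\0&I\end{bmatrix}.
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has full row rank, and $H_{\rm inex}$ is a symmetric positive definite approximation of $H=BB^\top$. A preconditioner for $A$ has already been absorbed into the data.

For $H_{\rm inex}=H$ the spectrum of $\mathcal A\mathcal P_{\rm inex}^{-1}$ is real and well understood [18]. Sesana and Simoncini [25] derived the Weyr form of this matrix and used it to follow the eigenvalues, to first order, when $H$ is perturbed. Because of Jordan blocks, an error of size $\varepsilon$ scatters up to $2m$ unit eigenvalues over a distance of order $\sqrt\varepsilon$. Their experiments show that the first order terms miss the direction of the resulting complex branches. Two questions remain. What is the actual distribution of the eigenvalues, for an error of realistic size? And does this distribution govern GMRES, although for general nonnormal matrices it does not [13]?

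Other analyses give regions that enclose the eigenvalues [4, 5, 21], norm estimates for stationary iterations [22], or upper bounds for GMRES with related preconditioners [9, 10]. They do not say how the eigenvalues fill these regions. This requires a hypothesis on the relative position of $A$ and

$$S=B^\top H_{\rm inex}^{-1}B,$$

whose eigenvalues are those of $HH_{\rm inex}^{-1}$ together with $n-m$ zeros. Indeed, even when $A$ and $S$ commute, the answer depends on how their eigenvalues are paired. We treat the typical relative position, for a sequence of problems with $n\to\infty$.

**(A1)** $A=ODO^\top$, with $O$ Haar distributed on the orthogonal group, $D$ diagonal, and $D,B,H_{\rm inex}$ deterministic. The eigenvalues of $A$ and $HH_{\rm inex}^{-1}$ lie in a fixed compact subset of $(0,\infty)$. The eigenvalue distributions of $A$ and $S$ converge weakly to $\mu$ and $\nu$.

In particular, $m/n\to\gamma=1-\nu(\{0\})$. The finer results need one more assumption.

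**(A2)** Each of $\mu,\nu$ has a support that is a finite union of compact intervals, possibly degenerate, with at least four points in all. Each gives mass at least $c_1r^2$ to $[z-r,z+r]$, for a fixed $c_1>0$, all $z$ in its support and $0<r\le1$. The largest distance from an eigenvalue of $A$ to $\operatorname{supp}\mu$, or of $S$ to $\operatorname{supp}\nu$, tends to zero.

Atoms, uniform densities and square root edges are all allowed. In this model we answer both questions. Under (A1), the eigenvalue distribution of $\mathcal A\mathcal P_{\rm inex}^{-1}$ converges to a law $\rho$ that depends only on $\mu$ and $\nu$ (Theorem 3.2). Adding (A2), we compute $\rho$ and its support (Theorem 4.5, Proposition 4.6), and prove that the support gives the exact GMRES convergence factor (Theorem 5.1). In section 6 we find the complex branches in closed form for an example.

Free probability supplies a candidate for $\rho$, namely a Brown measure [8]. Equations for such measures go back to [3, 17], a resolvent criterion to [15, 19], and a case with one semicircular variable is solved in [16]. However, eigenvalues of nonnormal matrices need not converge to the Brown measure, and its support can be smaller than the spectrum of the limit operator. The first difficulty is usually removed by adding noise [26, 27] or by assuming independent left and right singular vectors [14, 24]. The second has been overcome for certain matrices with independent entries [2]. None of these settings contains ours. Our main new tools are the singular value estimate of Lemma 3.1 and the identification of the support in Theorem 4.5.

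Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes positive constants that may change from line to line.

**2. Inexact constraint preconditioner. Reduction and limit operator.** For $\lambda\ne0,1$ put

$$
Y_0(s)=\lambda(1-s),\quad Y_1(s)=\lambda^2-2\lambda s+s,\quad
y_\lambda(s)=\frac{Y_1(s)}{Y_0(s)}=\lambda+\frac{c\,s}{1-s},\quad c=\frac{(1-\lambda)^2}{\lambda}.
$$

The Möbius map $y_\lambda$ sends $\mathbb R\cup\{\infty\}$ onto $\ell_\lambda\cup\{\infty\}$, where $\ell_\lambda=\lambda+c\mathbb R$. If $\lambda\notin\mathbb R$ and $|\lambda|\ne1$, this line crosses $\mathbb R$ at

$$a_0=y_\lambda(|\lambda|^2)=1-\frac{|1-\lambda|^2}{1-|\lambda|^2}.\tag{2.1}$$

PROPOSITION 2.1. *Let $\mathcal D=\operatorname{diag}(I,H_{\rm inex}^{-1/2})$ and $\mathcal T=\mathcal D\mathcal A\mathcal P_{\rm inex}^{-1}\mathcal D^{-1}$. Then $\mathcal T\oplus0_{n-m}$ is orthogonally similar to*

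$$T(A,S)=\begin{bmatrix}A(I-S)+S&(A-I)S^{1/2}\\S^{1/2}(I-S)&S\end{bmatrix}.$$

*For $\lambda\neq0,1$ there is a continuous $2\times2$ matrix function $W(s)$, $s\geq 0$, of determinant one such that*

$$(\lambda I-T(A,S))W(S)=\begin{bmatrix}Q(\lambda)&*\\0&I\end{bmatrix},\qquad Q(\lambda)=Y_1(S)-AY_0(S).\tag{2.2}$$

*Proof.* With $\widetilde B=H_{\rm inex}^{-1/2}B$, multiplication gives

$$\mathcal T=\begin{bmatrix}A(I-S)+S&(A-I)\widetilde B^\top\\\widetilde B(I-S)&\widetilde B\widetilde B^\top\end{bmatrix}.$$

The first claim follows from the polar decomposition $\widetilde B^\top=S^{1/2}V$, $V^\top V=I$. For the second, let $g=s^{1/2}(1-s)$ and $N=g^2+|\lambda-s|^2>0$, and take

$$W=\begin{bmatrix}\lambda-s&-g/N\\g&(\bar\lambda-s)/N\end{bmatrix}.\qquad\square$$

Let $\mathbf a,\mathbf s$ be freely independent self-adjoint elements with laws $\mu,\nu$, in a von Neumann algebra with a faithful normal tracial state $\tau$. Matrix algebras over it, and their corners, carry normalized traces. Write $\|X\|_2^2=\tau(X^*X)$, and let $\Delta(X)=\exp\tau(\log|X|)$ be the Fuglede–Kadison determinant.

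We use the following facts from [8]. The determinant is multiplicative, and $\log\Delta(X(\lambda))$ is subharmonic when $X(\lambda)$ is holomorphic. The *Brown measure* $\beta_X$ is the probability measure with $\log\Delta(\lambda-X)=\int\log|\lambda-z|\,d\beta_X(z)$ for all $\lambda$. It is carried by the spectrum of $X$, and

$$\tau(f(X))=\int f\,d\beta_X,\qquad\int|z|^{2k}\,d\beta_X\le\|X^k\|_2^2\tag{2.3}$$

for $f$ holomorphic near that spectrum and $k\ge1$.

We have $T(\mathbf a,\mathbf s)=\mathbf t\oplus0$, where $\mathbf t$ acts on the range of $\operatorname{diag}(1,1_{(0,\infty)}(\mathbf s))$. We define

$$\rho=\beta_{\mathbf t},\qquad\Sigma=\operatorname{supp}\rho.$$

Identity (2.2) also holds for $\mathbf a,\mathbf s$, with $\mathbf Q(\lambda)=Y_1(\mathbf s)-\mathbf aY_0(\mathbf s)$. Hence

$$(1+\gamma)\int\log|\lambda-z|\,d\rho(z)=\log\Delta(\mathbf Q(\lambda))-(1-\gamma)\log|\lambda|.\tag{2.4}$$

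Since $y_\lambda(1)=\infty$, we shall often rotate the Riemann sphere $\widehat{\mathbb C}$ by $R_\xi(z)=(1+\bar\xi z)/(\xi-z)$. Put $x=R_\xi$ and $y=R_\xi\circ y_\lambda$, where $\xi$ is chosen so that these functions are finite on the spectra of $A$ and $S$, respectively. Expanding the product gives

$$(1+|\xi|^2)\,Q(\lambda)=(\xi I-A)\,\big(y(S)-x(A)\big)\,\big(\xi Y_0(S)-Y_1(S)\big),\tag{2.5}$$

with invertible outer factors. The same holds for $\mathbf a,\mathbf s$.

**3. Convergence of the eigenvalue distribution.** We must control the small singular values of the middle factor in (2.5). If they were too small, a few plane rotations would greatly increase the determinant, and we show that this is unlikely. Perturbations within the group were used in a different way in [24], and the use of fractional moments is inspired by [1].

LEMMA 3.1. *Let $X_0,Y\in\mathbb C^{n\times n}$ each be diagonalizable by a real orthogonal matrix, and let $X=OX_0O^\top$ with $O$ Haar orthogonal. Let $\delta_0\le\dots\le\delta_{n-1}$ be the distances from the eigenvalues of $X_0$ to the spectrum of $Y$, and assume $\delta_0>0$. Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $X-Y$. Then, with an absolute constant $C$,*

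$$\mathbb E\Big(\prod_{j=0}^{k-1}\frac{\delta_j}{\sigma_{5j+1}}\Big)^{1/16}\le\Big(\frac{Cn}{k}\Big)^{8k},\qquad1\le k\le n/5.$$

*Proof.* Let $d(O)=\det(OX_0O^\top-Y)$. Each component of the orthogonal group contains an $O$ for which $X$ and $Y$ commute, and there $d(O)\neq0$. Thus $d(O)\ne0$ almost surely. For $K\in SO(n)$,

$$d(KO)=\det(KX-YK).\tag{3.1}$$

Suppose $K$ rotates a fixed plane by the angle $\theta$. In a suitable basis, only two rows and two columns of $KX-YK$ depend on $\theta$. Hence (3.1) is a trigonometric polynomial of degree at most four. The same holds in each angle for rotations in mutually orthogonal planes.

*Step 1: increasing the determinant.* Let $G=(X-Y)^{-1}$ and $M=XG-GX$. As $X$ and $G$ are complex symmetric, $M^\top=-M$. Taking its real or imaginary part, we find real orthonormal vectors $u,v$ with $|u^\top Mv|\ge\|M\|/2$. For $K=\exp(\theta(uv^\top-vu^\top))$, the logarithmic derivative of (3.1) at $\theta=0$ is $-2u^\top Mv$. By Bernstein's inequality, some $\theta$ multiplies $|d|$ by at least

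$$\max\{1,\|M\|/4\}\ge(1+\|M\|)/5.$$

Let $\Pi$ be an orthogonal projector of corank $j$ that commutes with $X$ and removes the $j$ eigenvalues nearest to the spectrum of $Y$. Then

$$X(\Pi G)-(\Pi G)Y=\Pi(M+I).$$

For normal $N_1,N_2$ whose spectra are at distance at least $\delta$, one has $\delta\|E\|\le c_0\|N_1E-EN_2\|$ with an absolute constant $c_0$ [6]. Applying this on the range of $\Pi$ gives $1+\|M\|\ge\delta_j\|\Pi G\|/c_0$.

We perform such a rotation successively for $j=0,\dots,k-1$. After $j$ rotations, $X$ and $G$ have changed by matrices of rank at most $4j$. The current $\Pi G$ thus differs from the original $G$ by rank at most $5j$, so its norm is at least $1/\sigma_{5j+1}$. The product $K\in SO(n)$ of the rotations satisfies $\operatorname{rank}(K-I)\le2k$. Therefore $K=UR(\theta)U^\top$, where $U$ is orthogonal and $R(\theta)$ rotates $k$ fixed disjoint coordinate planes by angles $\theta_1,\dots,\theta_k$. We have proved

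$$\prod_{j<k}\frac{\delta_j}{5c_0\sigma_{5j+1}}\le\max_{U,\theta}\frac{|d(UR(\theta)U^\top O)|}{|d(O)|}.\tag{3.2}$$

*Step 2: fixed $U$.* All integrals over groups are normalized. A nonzero trigonometric polynomial $f$ of degree at most four satisfies

$$\int|f|^{-1/16}\le2(\max|f|)^{-1/16}.$$

To see this, write $|f|$ as a constant times at most eight factors $|e^{i\theta}-z|$. Then use $|e^{i\theta}-z|\ge(1+|z|)|\sin((\theta-\arg z)/2)|$, Hölder's inequality, and $\int|\sin(\theta/2)|^{-1/2}\le2$.

In $k$ variables the inequality holds with $2^k$ in place of $2$: integrate one variable at a time, replacing it by the corresponding coordinate of a maximum point. Since $UR(\theta)U^\top O$ has the same law as $O$, it follows that

$$\mathbb E\max_\theta\Big|\frac{d(UR(\theta)U^\top O)}{d(O)}\Big|^{1/16}\le2^k\quad\text{for every fixed }U.\tag{3.3}$$

*Step 3: all $U$.* Fix $O$ and $\theta$, and put $E=U(R(\theta)-I)U^\top$. By (3.1),

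$$f(U):=d(UR(\theta)U^\top O)=\det(X-Y+EX-YE).$$

By the Laplace and Cauchy–Binet formulas, $f$ is a linear combination of products of two minors of $E$, of orders between $0$ and $2k$. These products span a space of functions of $U$ that is invariant under left translations and has dimension $N\le(en/2k)^{8k}$. By invariance, its reproducing kernel equals $N$ on the diagonal. Thus $\max|f|^2\le N\int|f|^2\,dU$, which implies

$$\max|f|^{1/16}\le N\int|f|^{1/16}\,dU.$$

Maximize over $\theta$, divide by $|d(O)|^{1/16}$, take expectations, and use (3.2) and (3.3). $\square$

THEOREM 3.2. *Under (A1), the empirical eigenvalue distribution of $\mathcal A\mathcal P_{\rm inex}^{-1}$ converges weakly in probability to $\rho$.*

*Proof.* We use Girko's Hermitization; see [7]. Let $\Omega$ be a closed disc missing the real axis and the unit circle, so small that some $\xi$ lies off $\mathbb R$ and off all $\ell_\lambda$, $\lambda\in\Omega$. Apply Lemma 3.1 to $X=x(A)$ and $Y=y(S)$ from (2.5). Let $M\ge1$ be a uniform bound for $\|X-Y\|$.

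For an eigenvalue $a$ of $A$, the distance from $x(a)$ to the spectrum of $Y$ is at least $|a-a_0(\lambda)|/C$. The function $a_0=1-1/\operatorname{Re}\frac{1+\lambda}{1-\lambda}$ has no critical point in $\Omega$, so $\int_\Omega\log^2|a-a_0|$ is bounded uniformly in $a$. The Cauchy–Schwarz inequality gives

$$\int_\Omega\frac1n\sum_{j<k}\log\frac M{\delta_j}\le C\sqrt{k/n}.$$

Group the singular values in fives, and use Lemma 3.1 with Jensen's inequality. This yields

$$\mathbb E\int_\Omega\frac1n\sum_{i\le5k}\log\frac M{\sigma_i}\le C\sqrt{k/n}.\tag{3.4}$$

Put $L_n=\frac1n\sum_i\log\sigma_i$ and $L_{n,\eta}=\frac1n\sum_i\log\max\{\sigma_i,\eta\}$, for $0<\eta<1$. We measure sets by the product of probability and area. Take $k=\lfloor\epsilon n\rfloor$. By (3.4), $\sigma_{5k}\ge\eta$ outside a set of measure at most $C/(\sqrt\epsilon\log(M/\eta))$. On the complement of that set, the integral of $L_{n,\eta}-L_n\geq 0$ is at most $C\sqrt\epsilon$.

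Asymptotic freeness [12] says that normalized traces of polynomials in $A,S$ converge in probability to those in $\mathbf a,\mathbf s$. Hence $L_{n,\eta}$ converges to $\tau\log\max\{|x(\mathbf a)-y(\mathbf s)|,\eta\}$. As $\eta\downarrow0$, this decreases to $\log\Delta(x(\mathbf a)-y(\mathbf s))$, which is finite almost everywhere by (2.4). Letting $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$, we see that $L_n$ converges to it in measure.

Countably many discs $\Omega$ cover almost all of $\mathbb C$. By (2.2), (2.4) and (2.5), the logarithmic potentials of the eigenvalue distributions converge locally in measure to that of $\rho$. They are uniformly bounded in $L^2_{\rm loc}$, because $\|\mathcal T\|\le C$. They therefore converge in mean in $L^1_{\rm loc}$, and taking Laplacians completes the proof. $\square$

With $X=A$ and $Y=\lambda I-iS$, the same proof shows that the eigenvalue distribution of $A+iS$ converges to the Brown measure of $\mathbf a+i\mathbf s$. We know of no earlier proof of this for general $\mu,\nu$.

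**4. The limit distribution and its support.** From now on we also assume (A2). We identify $\mathbb C$ with the plane of height zero in $\mathbb R^3$. On the sphere $\mathbb S=\mathbb R^3\cup\{\infty\}$ we use the chordal distance

$$[p,q]=\frac{|p-q|}{\sqrt{1+|p|^2}\sqrt{1+|q|^2}}.$$

For continuous maps $x:\operatorname{supp}\mu\to\mathbb S$ and $y:\operatorname{supp}\nu\to\mathbb S$, define

$$
\Phi(p,q)=\int\log[p,x]\,d\mu+\int\log[q,y]\,d\nu-\log[p,q],
$$
$$
\Gamma(p,q)=\int\frac{[q,x]^2}{[p,x]^2}\,d\mu\int\frac{[p,y]^2}{[q,y]^2}\,d\nu.
$$

A *critical pair* is a critical point of $\Phi$ with $p\ne q$, $p$ outside the range of $x$, and $q$ outside the range of $y$. It is *admissible* if $\Gamma\le1$ and $p$ lies in the closed upper half-space (including $\infty$). An admissible pair *for $\lambda$* refers to $x(a)=a$ and $y=y_\lambda$.

Each $R_\xi$ extends to an isometry of $\mathbb S$ preserving the upper half-space. We may therefore use coordinates in which all points involved are finite. Critical pairs are then the critical points of the function $\Psi$ obtained from $\Phi$ by using Euclidean distances:

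$$\int\frac{p-x}{|p-x|^2}\,d\mu=\frac{p-q}{|p-q|^2},\qquad
\int\frac{q-y}{|q-y|^2}\,d\nu=\frac{q-p}{|p-q|^2}.\tag{4.1}$$

The first equation determines $q=F_1(p)$ and the second $p=F_2(q)$. Also $\Gamma=\Gamma_1\Gamma_2$, where

$$\Gamma_1=\int\frac{|q-x|^2}{|p-x|^2}\,d\mu,\qquad\Gamma_2=\int\frac{|p-y|^2}{|q-y|^2}\,d\nu.$$

The first equation gives $1+\Gamma_1=|p-q|^2\int|p-x|^{-2}d\mu$, and the second gives the analogous identity for $\Gamma_2$. If $x$ has height $0$ and $y$ has constant height $\eta$, the third components of (4.1) therefore read

$$q_3=-\Gamma_1p_3,\qquad p_3-\eta=-\Gamma_2(q_3-\eta),\qquad\text{so that}\quad(1-\Gamma)p_3=\eta(1+\Gamma_2).\tag{4.2}$$

To $p=(\omega,h)\in\mathbb C\times\mathbb R$ we associate

$$\hat p=\begin{bmatrix}h&\omega\\\bar\omega&-h\end{bmatrix},\qquad \hat p^{\,2}=|p|^2I.$$

With $V=\hat p-\hat q$, equations (4.1) say that

$$u=I-(\hat p-\hat x)^{-1}V,\qquad v=I+(\hat q-\hat y)^{-1}V$$

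have mean zero. This is a form of the addition law of [3, 17]. Since $u=(\hat p-\hat x)^{-1}(\hat q-\hat x)$, its values are multiples of unitary matrices and $\int\|u\|^2d\mu=\Gamma_1$. The same holds for $v$, with $\Gamma_2$. The next proof adapts the factorization behind [19].

LEMMA 4.1. *In finite coordinates, a critical pair with $\Gamma\le1$ satisfies*

$$\log\Delta(\hat x(\mathbf a)-\hat y(\mathbf s))=\Psi(p,q).$$

*If $x,y$ are complex valued and $\Gamma<1$, then $x(\mathbf a)-y(\mathbf s)$ is invertible.*

*Proof.* Evaluate $u$ at $\mathbf a$ and $v$ at $\mathbf s$. Expansion gives

$$I-uv=(\hat p-\hat x)^{-1}(\hat x-\hat y)(\hat q-\hat y)^{-1}V,\tag{4.3}$$

so we must show that $\Delta(I-uv)=1$. The entries of $u$ and $v$ are centered. By freeness, $(uv)^k$ has trace zero, and its $\|\cdot\|_2$ norm is the same as if its $2k$ factors were independent random matrices. Thus $\|(uv)^k\|_2^2=\Gamma^k\le1$.

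By (2.3), $\beta_{uv}$ is carried by the closed unit disc, and $\int\log|1-rz|\,d\beta_{uv}=0$ for $0<r<1$. Let $r\uparrow1$. The inequality $r|1-z|\le|1-rz|$ gives $\log\Delta(I-uv)\le0$, and Fatou's lemma gives the reverse inequality.

In the second assertion, (4.2) shows that $p,q\in\mathbb C$. Identity (4.3) then holds without hats, with the centered elements $u=(q-x)/(p-x)$ and $v=(p-y)/(q-y)$. The product of two centered $*$-free elements has spectral radius $\|u\|_2\|v\|_2$ [15, Proposition 4.1]. Here this equals $\sqrt\Gamma<1$. $\square$

LEMMA 4.2. *Let $x,y,f$ be continuous and complex valued, and let $\eta>0$. The maps $x$ and $(y,\eta)$ have a finite admissible pair with $p=(\omega,h)$, $h>0$, and*

$$\frac d{d\theta}\Big|_{\theta=0}\frac12\tau\log\big(|(x+\theta f)(\mathbf a)-y(\mathbf s)|^2+\eta^2\big)=\operatorname{Re}\int f\psi\,d\mu,\qquad\psi=\frac{\overline{x-\omega}}{|p-x|^2}.\tag{4.4}$$

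*Proof.* By the first two relations in (4.2), $F_1$ maps $\{p_3\ge\eta\}$ continuously into $\{q_3\le0\}$, and $F_2$ maps the latter set continuously into the former. The identity $\hat q=V\int(\hat p-\hat x)^{-1}\hat x\,d\mu$ shows that $F_1$ stays bounded as $p\to\infty$. Brouwer's theorem gives a fixed point of $F_2\circ F_1$, and (4.2) gives $\Gamma<1$ there.

Differentiating the first equation in (4.1) yields $d\hat q=-\int u^*\,d\hat p\,u\,d\mu$. Hence $\|F_1'\|\le\Gamma_1$, and likewise $\|F_2'\|\le\Gamma_2$. By the implicit function theorem, the pair continues smoothly when $x$ is replaced by $x+\theta f$. By Lemma 4.1, the function differentiated in (4.4) is the value of $\Psi$ at this pair. Since the pair is critical, only the explicit dependence of $\Psi$ on $\theta$ contributes. $\square$

Let $Z$ consist of $0$, $1$, and all $\lambda$ such that $y_\lambda(s)=a$ for atoms $a,s$ with $\mu(\{a\})+\nu(\{s\})\ge1$. Neither measure is a point mass, so $Z$ is finite.

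LEMMA 4.3. *Let $\lambda\notin Z$, and let $x_k(a)\to a$ and $y_k(s)\to y_\lambda(s)$ uniformly in $\mathbb S$. Every limit point $(p,q)$ of admissible pairs for $x_k,y_k$ is admissible for $\lambda$.*

*Proof.* Pass to a subsequence, and to coordinates in which $p,q$ and the limit maps $x,y$ are finite. Suppose first that $p=q$, and let $w_1=\mu\{x=p\}<1$ and $w_2=\nu\{y=p\}<1$. On $E=\{|x-p|\ge r\}$ we have $u_k\to I$ uniformly. Since $\int u_k\,d\mu=0$, the Cauchy–Schwarz inequality on the complement of $E$ gives

$$\liminf\Gamma_{1,k}\ge\mu(E)+\frac{\mu(E)^2}{1-\mu(E)}.$$

Letting $r\to0$, we obtain $\liminf\Gamma_{1,k}\ge(1-w_1)/w_1\in(0,\infty]$. Similarly $\liminf\Gamma_{2,k}\ge(1-w_2)/w_2$. Admissibility forces $w_1+w_2\ge1$, contrary to $\lambda\notin Z$.

Hence $p\ne q$. The integrals $\Gamma_1,\Gamma_2$ at $(p,q)$ are positive, and by Fatou's lemma their product is at most one. The mass condition in (A2) would make one of them infinite if $p$ were in the range of $x$ or $q$ in that of $y$. We can thus pass to the limit in (4.1). $\square$

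LEMMA 4.4. *For nonreal $\lambda$ there is at most one admissible pair.*

*Proof.* Let $(p,q)$ and $(\tilde p,\tilde q)$ be different admissible pairs. Each member of a pair determines the other, so $p\ne\tilde p$ and $q\neq\tilde q$. Send to infinity a real point outside $\operatorname{supp}\mu$ and distinct from these four points. The first measure is then compactly supported on a line, which we take as the real axis. Its Nevanlinna representation is

$$F_1(z)=z-\Big(\int\frac{d\mu}{z-x}\Big)^{-1}=\int x\,d\mu+\int\frac{d\mu_1(t)}{z-t},\qquad\Gamma_1=\int\frac{d\mu_1(t)}{|z-t|^2}.\tag{4.5}$$

Here $\mu_1$ is a finite positive measure on $\mathbb R$. It has at least three support points, because $\mu$ has at least four. The map $F_1$ commutes with rotations about the axis, so (4.5) describes it in all of $\mathbb R^3$. The distance formula for an inversion gives

$$|q-\tilde q|\le|p-\tilde p|\int\frac{d\mu_1(t)}{|p-t||\tilde p-t|}\le(\Gamma_1\widetilde\Gamma_1)^{1/2}|p-\tilde p|.\tag{4.6}$$

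The inequality between the outer terms keeps its form when all distances are made chordal, so it does not depend on the coordinates. The second measure gives the corresponding inequality with $p$ and $q$ exchanged. Since $\Gamma\widetilde\Gamma\le1$, both are equalities.

Equality in (4.6) makes $|p-t|^2/|\tilde p-t|^2$ constant at three real points, hence identically one. Thus one pair is a rotation of the other about the axis. The same holds for the second measure. In the original coordinates, $[p,z]/[\tilde p,z]$ is therefore constant on $\mathbb R\cup\{\infty\}$ and on $\ell_\lambda\cup\{\infty\}$, with the same constant $\kappa$.

The function $[p,z]^2-\kappa^2[\tilde p,z]^2$ is affine on the Riemann sphere and vanishes on two distinct circles. It therefore vanishes identically, so $\tilde p$ is $p$ or its mirror image in the plane. Both points lie in the closed upper half-space, a contradiction. $\square$

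THEOREM 4.5. *Let $\mu,\nu$ be as in (A1) and (A2). Every $\lambda\notin Z$ has an admissible pair, unique if $\lambda\notin\mathbb R$. For any such pair,*

$$
\begin{aligned}
(1+\gamma)\int\log|\lambda-z|\,d\rho(z)={}&\Phi(p,q)+\frac12\int\log(1+a^2)\,d\mu(a)\\
&+\frac12\int\log(|Y_0|^2+|Y_1|^2)\,d\nu-(1-\gamma)\log|\lambda|.
\end{aligned}\tag{4.7}
$$

*A point $\lambda\notin Z$ lies outside $\Sigma$ if and only if it has an admissible pair with $\Gamma<1$. Moreover, $\Sigma$ is the whole spectrum of $\mathbf t$.*

*Proof.* For existence, let $\eta\to0$ in Lemma 4.2 and use Lemma 4.3. Uniqueness is Lemma 4.4. Formula (4.7) follows from (2.4), (2.5) and Lemma 4.1, using

$$(1+|R_\xi(z)|^2)\,|\xi-z|^2=(1+|\xi|^2)(1+|z|^2).$$

If $\Gamma<1$, then Lemma 4.1, (2.5) and (2.2) show that $\lambda-\mathbf t$ is invertible, so $\lambda\notin\Sigma$.

For the converse, let $\Omega$ be an open disc whose closure misses $\Sigma\cup Z$, so small that one rotation $R_\xi$ makes $x$ and $y$ finite for all $\lambda\in\overline\Omega$. We show that each of its points has an admissible pair with $\Gamma<1$. By Lemmas 4.3 and 4.4, the pair $(p(\lambda),q(\lambda))$ is continuous on $\Omega\setminus\mathbb R$, and $p(\lambda)$ stays away from the range of $x$. Define $\psi(\lambda,a)$ as in (4.4), with $\psi=0$ if $p=\infty$.

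*Step 1: $\psi$ is holomorphic in $\lambda$.* Let $f$ be continuous on $\operatorname{supp}\mu$, and let $g(\lambda)$ be $1$ or $\lambda$. The functions

$$L_\theta(\lambda)=\log\Delta\big(x(\mathbf a)+\theta g(\lambda)f(\mathbf a)-y(\mathbf s)\big)$$

are subharmonic on $\Omega$. By (2.4) and (2.5), $L_0$ is harmonic. Thus $(L_\theta-L_0)/\theta$ is subharmonic for $\theta>0$.

The regularizations of $L_\theta$ in Lemma 4.2 decrease to $L_\theta$ as $\eta\downarrow0$. By (4.4) and Lemma 4.3, their $\theta$-derivatives are uniformly bounded on $\Omega$ for small $\theta,\eta$. By Lemma 4.4, these derivatives converge to $\operatorname{Re}\big(g\int f\psi\,d\mu\big)$ at every nonreal $\lambda$ as $(\theta,\eta)\to0$. Hence $(L_\theta-L_0)/\theta$ converges boundedly almost everywhere to this function, whose distributional Laplacian is therefore nonnegative.

Replace $f$ by $-f$ and by $\pm if$. We find that $J=\int f\psi\,d\mu$ and $\lambda J$ are harmonic distributions. Since $\partial\bar\partial(\lambda J)=\bar\partial J+\lambda\,\partial\bar\partial J$, the function $J$ is holomorphic. Letting $f\,d\mu$ approach a point mass, we see that $\psi(\cdot,a)$ extends holomorphically to $\Omega$ for each $a\in\operatorname{supp}\mu$.

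*Step 2: the pairs lie in $\widehat{\mathbb C}$.* Write $p=(\omega,h)$. For distinct support points, with values $x,x'$ and $\psi,\psi'$, direct computation gives

$$\frac{\psi-\psi'-(x'-x)\psi\psi'}{\overline{x-x'}}=\frac{h^2}{|p-x|^2|p-x'|^2},$$

where the right side is zero if $p=\infty$. The left side is holomorphic and the right side is real, so both are constant.

Suppose that $h>0$ somewhere. Then all these constants are positive. Using three support points, we see that each $h/|p-x|^2$ is constant. Thus each $\overline{(x-\omega)}/h$ is holomorphic. Subtracting two of these functions shows that $h$ is constant. Now $\overline{x-\omega}$ is holomorphic with constant modulus, so $\omega$ is constant too. Hence $p$ and $q=F_1(p)$ are constant, and by (4.2) both lie off the plane.

For this fixed pair, $v=(\hat q-\hat y)^{-1}(\hat p-\hat y)$ is an invertible matrix depending real analytically on $y\in\widehat{\mathbb C}$. The identity $\int v\,d\nu=0$ therefore extends from $\Omega$ to all $\lambda\ne0,1$. But $y_\lambda(s)\to\infty$ for every $s$ as $\lambda\to\infty$, so the integral tends to an invertible matrix. This is a contradiction.

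Consequently $p=x-1/\psi$ and $q=F_1(p)$ are holomorphic maps from $\Omega$ to $\widehat{\mathbb C}$. By Lemma 4.3 they form admissible pairs at real points too.

*Step 3: $\Gamma<1$.* Return to the original coordinates. Then

$$\Gamma=\iint|\chi|^2\,d\mu\,d\nu,\qquad\chi=\frac{(a-q)(y_\lambda(s)-p)}{(a-p)(y_\lambda(s)-q)}.$$

The cross ratio $\chi$ is finite and holomorphic in $\lambda$. If the subharmonic function $\Gamma\le1$ takes the value one, it is constant. Its Laplacian $4\iint|\partial_\lambda\chi|^2$ then vanishes, so $\chi$ does not depend on $\lambda$. For a suitable $s$, $\chi$ is a Möbius function of $a$ with pole $p$ and zero $q$, so $p,q$ are constant. It follows that $y_\lambda(s)$ is independent of $\lambda$, which is false for $s\neq1$. Thus $\Gamma<1$ on $\Omega$.

We have shown that $\Sigma$ and the spectrum of $\mathbf t$ agree outside $Z$. A spectral point outside $\Sigma$ would be isolated, and by (2.3) its Riesz idempotent would have trace zero. This is impossible, since a nonzero idempotent has positive trace. $\square$

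Formula (4.7) determines $\rho$, by taking the Laplacian. Off the real axis the support is two-dimensional, and it has a simpler description.

PROPOSITION 4.6. *Under the assumptions of Theorem 4.5, let $\mathcal B$ be the set of $\lambda\notin\mathbb R\cup Z$ whose admissible pair lies off $\widehat{\mathbb C}$. Then $\mathcal B$ is open, and $\Sigma$ and $\overline{\mathcal B}$ agree outside $\mathbb R\cup Z$.*

*For $\lambda\notin\mathbb R\cup Z$ with $|\lambda|\ne1$, put $w_0=|\lambda|^2/(1-|\lambda|^2)$ and*

$$G_1=\int\frac{d\mu(a)}{\zeta_1-(a-a_0)},\qquad G_2=\int\frac{(1-s)\,d\nu(s)}{(\zeta_2+w_0)(1-s)-s}.$$

*Then $\lambda\in\mathcal B$ if and only if there are nonreal $\zeta_1,\zeta_2$ and $\beta\in(0,1)$ such that*

$$\zeta_1G_1=\beta,\qquad\zeta_2G_2=1-\beta,\qquad|G_2|=|c||G_1|,\qquad|g|<|G_1|,\tag{4.8}$$

*where $g\in\mathbb C$ is defined by $\operatorname{Re}g=\operatorname{Re}G_1$ and $\operatorname{Re}(\bar cg)=-\operatorname{Re}G_2$.*

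*Proof.* The pair is continuous, so $\mathcal B$ is open. By (4.2), $\Gamma=1$ on $\mathcal B$, so $\mathcal B\subset\Sigma$.

Consider a disc missing $\mathcal B\cup\mathbb R\cup Z$. There $p(\lambda)$ is a continuous fixed point of the holomorphic map $F_2\circ F_1$, with $|F_1'F_2'|\le\Gamma\le1$. By (4.5), $|F_1'|=\Gamma_1$ only if $p$, and hence $q$, lies on $\mathbb R\cup\{\infty\}$. The same applies to $F_2$ and $\ell_\lambda$. Thus $F_1'F_2'\ne1$ unless $\{p,q\}=\{a_0,\infty\}$. In that case $a_0$ is the mean of $\mu$ or one of the finitely many zeros of its Cauchy transform off the support. By (2.1), this confines $\lambda$ to finitely many circles or lines. The implicit function theorem and Morera's theorem show that $p$ is holomorphic on the disc. Step 3 above gives $\Gamma<1$, so the disc misses $\Sigma$.

For the last assertion, move the origin to $a_0$, and note that $y_\lambda(s)-a_0=c\,(s/(1-s)-w_0)$. If $p$ is off the plane, (4.1) places $q$ in the plane through $p$ and $\mathbb R$, and in the plane through $p$ and $\ell_\lambda$. So $p,0,q$ are collinear. By (4.2), $p=\beta(p-q)$ for some $\beta\in(0,1)$.

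Rotate $p$ about $\mathbb R$ to a point $\zeta_1\in\mathbb C$, and $q$ about $\ell_\lambda$ to a point $c\zeta_2$. Equations (4.1) become the first two equations in (4.8). The vector $(p-q)/|p-q|^2$ has length $|G_1|=|G_2|/|c|$ and horizontal part $g$, which gives the other two conditions. Conversely, if (4.8) holds, prescribe this vector to be $(g,\sqrt{|G_1|^2-|g|^2})$ and reverse the construction. The resulting critical pair has $\Gamma=1$ by (4.2), so it is admissible. $\square$

**5. Convergence of GMRES.** We consider right preconditioned GMRES in exact arithmetic, minimizing the residual norm $\|r\|_{\mathcal D}=\|\mathcal Dr\|$. This norm does not depend on the scaling of the constraints, and the method is Euclidean GMRES for $\mathcal T$. Let

$$M_k=\min_{\deg\pi\le k,\ \pi(0)=1}\ \max_{z\in\Sigma}|\pi(z)|,\qquad\alpha=\lim_{k\to\infty}M_k^{1/k}=\inf_{k\geq 1}M_k^{1/k}.$$

The limit exists by submultiplicativity. It is the convergence factor that the set $\Sigma$ would predict for a normal matrix.

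THEOREM 5.1. *Assume (A1) and (A2).*

*(i) The spectrum of $\mathcal A\mathcal P_{\rm inex}^{-1}$ converges in probability to $\Sigma$ in the Hausdorff distance, and $0\notin\Sigma$. Almost surely, on each compact set disjoint from $\Sigma$, the resolvent of $\mathcal T$ is uniformly bounded for large $n$.*

*(ii) For every $\alpha'>\alpha$ there is a constant $C$ such that, almost surely, for all large $n$, all $r_0$ and all $k$,*

$$\|r_k\|_{\mathcal D}\le C(\alpha')^k\|r_0\|_{\mathcal D}.$$

*(iii) Let $\mathcal Dr_0$ be uniformly distributed on the unit sphere and independent of $A$. For each $k\ge1$, the norm $\|r_k\|_{\mathcal D}$ converges in probability, as $n\to\infty$, to a number $e_k$. These numbers satisfy*

$$e_k\ge C^{-1}k^{-4}\alpha^k,\qquad\lim_{k\to\infty}e_k^{1/k}=\alpha.$$

*Proof.* Since there are no outliers, strong asymptotic freeness applies [11]: almost surely, the norms and normalized traces of all polynomials in $A,S$ converge to those in $\mathbf a,\mathbf s$. This extends to matrix coefficients [20] and, by approximation, to continuous functions of $S$. The square root and the range projector of $S$ are such functions. The same convergence therefore holds for polynomials in $\mathcal T,\mathcal T^\top$, with limits $\mathbf t,\mathbf t^*$.

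In particular, the smallest singular value of $\lambda I-\mathcal T$ converges to $\|(\lambda-\mathbf t)^{-1}\|^{-1}$. The convergence is locally uniform, since these functions are 1-Lipschitz. By Theorem 4.5, the limit is positive exactly off $\Sigma$. By (A1), $\mathcal T^{-1}$ is uniformly bounded, so $0\notin\Sigma$. Together with Theorem 3.2, this proves (i).

For (ii), choose $\pi$ of degree at most $j$ with $\pi(0)=1$ and $\max_\Sigma|\pi|<(\alpha')^j$. Since $\Sigma$ is the spectrum of $\mathbf t$, we have $\|\pi(\mathbf t)^l\|<(\alpha')^{jl}$ for some $l$. The same holds for $\mathcal T$ when $n$ is large. Use powers of $\pi^l$ as residual polynomials, and the monotonicity of the residual norms.

In (iii), the Gram matrix of $\mathcal T^j\mathcal Dr_0$, $0\le j\le k$, converges in probability to that of the powers of $\mathbf t$ in the trace inner product. Hence the residual norm converges to

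$$e_k=\min_{\deg\pi\le k,\ \pi(0)=1}\|\pi(\mathbf t)\|_2.$$

If the limit Gram matrix is singular, then $e_k=0$ because $\mathbf t$ is invertible, and the convergence still holds. By (ii), $\limsup e_k^{1/k}\le\alpha$.

For the lower bound, we claim that every noncommutative polynomial $f$ of degree at most $N$ in $\mathbf a$ and $\mathbf s^{1/2}$ satisfies

$$\|f\|\le CN^4\|f\|_2.\tag{5.1}$$

Call *letters* the orthonormal polynomials of degrees $1,\dots,N$ in either variable. Markov's inequality on each interval of the support, with the mass condition in (A2), bounds the norm of each letter by $CN^2$. Words whose letters alternate between the two variables are orthonormal. We can write $f=\sum_{d\le N}f_d$, where $f_d=\sum_wc_ww$ involves such words of length $d$.

The Khintchine inequality of Ricard and Xu [23, Theorem 2.5] bounds $\|f_d\|$ by $2d+1$ times the largest norm of the matrices $[c_{w'w''}]$ and $[\sum_lc_{w'lw''}\,l]$. Their rows and columns are indexed by words $w',w''$ of prescribed lengths, and $l$ runs over the letters in one variable. By the Cauchy–Schwarz inequality, each of these norms is at most $CN^{5/2}\|f_d\|_2$. Summing over $d$ proves (5.1).

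The entries of $\mathbf t\pi(\mathbf t)\oplus0$ are polynomials of degree at most $3(k+1)$ in $\mathbf a,\mathbf s^{1/2}$. Therefore

$$\operatorname{dist}(0,\Sigma)\max_\Sigma|\pi|\le\|\mathbf t\pi(\mathbf t)\|\le Ck^4\|\pi(\mathbf t)\|_2.$$

Since $M_k\ge\alpha^k$, this proves (iii). $\square$

**6. An explicit example.** We solve (4.8) when the Schur complement is replaced by a shifted one.

EXAMPLE 6.1. Let $\mu$ be a semicircle law with mean $b$, variance $v$ and support in $(0,1)$. Let $B^\top B$ have the Marchenko–Pastur limit with ratio $0<\gamma<1$, as for independent $N(0,1/n)$ entries. Assume that there are no outliers, and take $H_{\rm inex}=H+\varepsilon I$ with any $\varepsilon>0$. Then (A2) holds, $Z=\{0,1\}$, and $S(I-S)^{-1}=B^\top B/\varepsilon$.

The two Cauchy transforms are characterized by

$$\zeta_1=\frac1{G_1}+b-a_0+vG_1,\qquad\zeta_2=\frac1{G_2}+\frac\gamma{\varepsilon-G_2}-w_0,\qquad\operatorname{Im}\zeta_j\operatorname{Im}G_j<0.$$

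The first two equations in (4.8) become

$$vG_1^2+(b-a_0)G_1+1-\beta=0,\qquad w_0G_2^2+(\gamma-\beta-\varepsilon w_0)G_2+\beta\varepsilon=0.$$

Nonreal roots require $w_0>0$, that is, $|\lambda|<1$. Introduce the coordinates

$$\kappa=\frac{|1-\lambda|^2}\varepsilon,\qquad d=\frac{1-|\lambda|^2}\varepsilon.$$

Reading off the moduli and real parts of the roots, we obtain

$$\beta=\frac{\kappa^2}{vd+\kappa^2},\qquad\operatorname{Re}g=\frac{1-b-\kappa/d}{2v},\qquad\operatorname{Re}(\bar cg)=-\frac\varepsilon2\Big(1+\frac{(\beta-\gamma)d}{|\lambda|^2}\Big).$$

By Proposition 4.6, off the real axis $\Sigma$ is exactly the closure of

$$\Big\{\lambda\notin\mathbb R:\ |\lambda|<1,\quad|g|^2<\frac d{vd+\kappa^2}\Big\}.$$

This also gives the direction of the complex branches. Let $\varepsilon\to0$, with $(\kappa,d)$ in a compact subset of $(0,\infty)^2$. Then $\operatorname{Re}c=-\varepsilon\kappa+O(\varepsilon^2)$ and $\operatorname{Im}c=O(\varepsilon^{3/2})$, while $|g|^2\le1/v$. Every nonreal point of $\Sigma$ in this range therefore satisfies

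$$1+\Big(\frac{\kappa^2}{vd+\kappa^2}-\gamma\Big)d-\frac\kappa v\Big(1-b-\frac\kappa d\Big)=O(\sqrt\varepsilon).\tag{6.1}$$

The first order analysis of [25] places these eigenvalues on the vertical line through $1$. Their actual real part is $1-\varepsilon(\kappa+d)/2$, and (6.1) confines $(\kappa,d)$ to an explicit algebraic curve in the limit.

**7. Conclusions.** For blocks in generic position, the limit spectra of $A$ and $HH_{\rm inex}^{-1}$ and the ratio $m/n$ determine the eigenvalue distribution under inexact constraint preconditioning, with no smallness assumption on the error. Under (A2), the distribution is given by (4.7), and its support determines the asymptotic convergence factor of GMRES. In this model, therefore, the nonnormality inherited from the Jordan blocks does not make the eigenvalues misleading. The results concern large dimensions and a zero (2,2) block. They make no claim about an individual discretization, whose blocks may be far from generic position.

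## REFERENCES

[1] M. Aizenman and S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Comm. Math. Phys., 157 (1993), pp. 245–278.

[2] J. Alt and T. Krüger, *Spectrum occupies pseudospectrum for random matrices with diagonal deformation and variance profile*, preprint, 2024.

[3] S. T. Belinschi, P. Śniady, and R. Speicher, *Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method*, Linear Algebra Appl., 537 (2018), pp. 48–83.

[4] S. Bellavia, V. De Simone, D. di Serafino, and B. Morini, *Updating constraint preconditioners for KKT systems in quadratic programming via low-rank corrections*, arXiv:1312.0047.

[5] M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), pp. 173–196.

[6] R. Bhatia, C. Davis, and A. McIntosh, *Perturbation of spectral subspaces and solution of linear operator equations*, Linear Algebra Appl., 52/53 (1983), pp. 45–67.

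[7] C. Bordenave and D. Chafaï, *Around the circular law*, Probab. Surv., 9 (2012), pp. 1–89.

[8] L. G. Brown, *Lidskii's theorem in the type II case*, in Geometric Methods in Operator Algebras, Pitman Res. Notes Math. 123, 1986, pp. 1–35.

[9] H. Chen and C. Greif, *GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin*, arXiv:2505.07156.

[10] L. Chen and Y. Wu, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409.

[11] B. Collins and C. Male, *The strong asymptotic freeness of Haar and deterministic matrices*, Ann. Sci. Éc. Norm. Supér., 47 (2014), pp. 147–163.

[12] B. Collins and P. Śniady, *Integration with respect to the Haar measure on unitary, orthogonal and symplectic group*, Comm. Math. Phys., 264 (2006), pp. 773–795.

[13] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

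[14] A. Guionnet, M. Krishnapur, and O. Zeitouni, *The single ring theorem*, Ann. of Math., 174 (2011), pp. 1189–1217.

[15] U. Haagerup and F. Larsen, *Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras*, J. Funct. Anal., 176 (2000), pp. 331–367.

[16] B. C. Hall and C.-W. Ho, *The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element*, Lett. Math. Phys., 112 (2022).

[17] A. Jarosz and M. A. Nowak, *Random Hermitian versus random non-Hermitian operators: unexpected links*, J. Phys. A, 39 (2006), pp. 10107–10122.

[18] C. Keller, N. I. M. Gould, and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1300–1317.

[19] F. Lehner, *On the computation of spectra in free probability*, J. Funct. Anal., 183 (2001), pp. 451–471.

[20] C. Male, *The norm of polynomials in large random and deterministic matrices*, Probab. Theory Related Fields, 154 (2012), pp. 477–532.

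[21] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[22] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 122–146.

[23] É. Ricard and Q. Xu, *Khintchine type inequalities for reduced free products and applications*, J. Reine Angew. Math., 599 (2006), pp. 27–59.

[24] M. Rudelson and R. Vershynin, *Invertibility of random matrices: unitary and orthogonal perturbations*, J. Amer. Math. Soc., 27 (2014), pp. 293–338.

[25] D. Sesana and V. Simoncini, *Spectral analysis of inexact constraint preconditioning for symmetric saddle point matrices*, Linear Algebra Appl., 438 (2013), pp. 2683–2700.

[26] R. Shah, N. Srivastava, and E. Zeng, *Sparse pseudospectral shattering*, arXiv:2411.19926.

[27] P. Śniady, *Random regularization of Brown spectral measure*, J. Funct. Anal., 193 (2002), pp. 291–313.
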